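# Runtime Analysis of Evolutionary NAS with Controlled Mutation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lv et al. (2025) introduced the $M$-class benchmark MCC for evolutionary neural architecture search (ENAS). When its parameter $r$ is fixed, their (1+1)-ENAS algorithm needs $\Theta(M\ln M)$ generations with either one-bit or bit-wise mutation. We ask how fast the same algorithm can be if its mutation rate may change during the run. Suppose that it starts from the empty architecture, or from the usual random one with $r$ large enough. Then the answer is $M^{5/6}$ up to logarithmic factors, which is less than the number of cells to be optimized. A fixed schedule that begins by mutating every cell attains the upper bound. The lower bound holds for every adaptive choice of rates. We also show that a fitter initial architecture can force $\Omega(M)$ generations, and that without elitism the optimal exponent is $2/3$.

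## 1. Introduction

ENAS designs neural architectures with evolutionary algorithms (EAs), and runtime analysis counts the fitness evaluations this takes. Lv, Qian and Sun (2024) gave such an analysis for a binary classification problem. Lv et al. (2025) extended it to the multiclass problem MCC, whose solutions have $M-1$ cells. They compared one-bit mutation with bit-wise mutation at rate $1/(M-1)$. For fixed $r$, their bounds are $\Theta(M\ln M)$ for both, and they recommended the simpler operator.

The theory of EAs suggests that other rates should gain little. The rate $1/n$ is asymptotically optimal for the (1+1) EA on linear functions of $n$ bits (Witt, 2013). Every unary unbiased algorithm needs $\Omega(n\ln n)$ evaluations on OneMax, however it controls its rate (Lehre and Witt, 2012). The same coupon-collector term appears for integer-valued versions of OneMax (Doerr et al., 2018; Harder et al., 2023). Changing rates can give large gains on functions constructed for that purpose (Jansen and Wegener, 2006), but MCC was proposed as the OneMax of ENAS.

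However, MCC has two features that come from neural architectures: a surplus block costs no accuracy, and an absent block cannot be deleted. Unselected mutation therefore makes cells grow, and large cells are hard to damage. That neutral evolution creates robustness is known in biology (van Nimwegen et al., 1999). We determine how much runtime this effect can save. Our contributions are as follows.

1) We give a schedule of rates, depending only on $M$, with expected runtime $O(M^{5/6}\ln^{9/2}M)$ from small initial architectures (**Theorem 4.1**). To our knowledge, no bound below order $M\ln M$ was known.

2) We prove that every policy for choosing the rates needs $\Omega(M^{5/6}/\ln^4M)$ generations (**Theorem 4.2**), even if it sees the whole history of the run.

3) We identify the roles of initialization and selection. With local inner mutation, $O(M\sqrt{\ln M})$ is attainable for every fixed initial size, but a larger initial size can force $\Omega(M)$ (**Theorems 4.3 and 4.4**). With arbitrary acceptance rules, the optimal exponent is $2/3$ (**Theorem 4.5**). Doerr and Lengler (2017) found costs of elitism caused by local optima. MCC has no such optima.

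## 2. Preliminaries

This section recalls the model of Lv et al. (2025) and defines rate policies.

### 2.1 Considered Neural Architectures

Put $n=M-1$ and $L=\ln n$. A *cell* is a vector $x=(x_A,x_B,x_C)\in\mathbb N_0^3$ of block counts. Write $|x|=x_A+x_B+x_C$ and $y(x)=x_B+x_C$. An architecture is a list $X=(x^1,\dots,x^n)$ of cells.

The problem parameter $r\ge2$ and the initial size $s\ge 0$ are fixed, and $M\to\infty$. Implicit constants may depend on $r$ and $s$. We write *w.o.p.* for "with probability $1-n^{-\omega(1)}$".

### 2.2 ENAS Algorithm

A random *operation* changes a cell by one of the following vectors, where $V\neq W$ are block types and $e_V$ is a unit vector:

- an addition $e_V$, each with probability $1/9$;
- a deletion $-e_V$, each with probability $1/9$;
- a modification $e_W-e_V$, each with probability $1/18$.

An operation that would make a count negative is *void* and changes nothing. The (1+1)-ENAS algorithm proceeds as follows.

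1. Draw all counts independently and uniformly from $[1..s]$. We also allow $s=0$, which denotes the empty architecture.
2. In generation $t$, select each cell independently with probability $p_t$.
3. Apply $K$ independent operations to each selected cell. Here $K=1$ for *local* inner mutation, and $K\sim\mathrm{Pois}(1)$, independently for each cell, for *global* inner mutation.
4. Accept the offspring if its fitness is at least that of the parent, and return to Step 2.

The runtime $T$ is the first generation that produces an optimum. Under both inner mutations, a selected cell undergoes exactly one prescribed addition or deletion with probability at least $1/(9e)>1/25$.

**Definition 2.1 (Rate Policy).** A *policy* chooses $p_t\in[0,1]$ as an arbitrary, possibly randomized, function of the history before generation $t$.

This covers static, scheduled, self-adjusting and heavy-tailed rates. Lv et al. (2025) take $p_t=1/n$.

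## 3. Structure of the Multiclass Classification Problem

### 3.1 Fitness Function

MCC divides the unit disk into $2rM$ sectors, each made of a triangle and a segment. With $\vartheta=\pi/(rM)$, these have areas $\mathrm{Ar_{tri}}=\frac12\sin\vartheta$ and $\mathrm{Ar_{seg}}=\frac12(\vartheta-\sin\vartheta)$. Define

$$d(x)=(2r-y(x))^+,\qquad d'(x)=(2r-x_A-\min\{x_B,r\})^+,\qquad \epsilon(x)=(\min\{x_B-r,\,r-x_C\})^+ .$$

The fitness function of Lv et al. (2025, Lemma 3.2) can be rewritten as

$$\mathcal F(X)=1-\frac{\mathrm{Ar_{tri}}\,\Phi+\mathrm{Ar_{seg}}\,\Psi}{\pi},\qquad \Phi=\sum_{j=1}^n d(x^j),\quad \Psi=\sum_{j=1}^n d'(x^j)+\epsilon(x^n).$$

Thus $\Phi$ and $\Psi$ count the misclassified triangles and segments, and the optima have $\Phi=\Psi=0$. We call the decrease of $d$ under a mutation the *gain* of the cell.

**Lemma 3.1.** *For large $M$ the following hold.*

*(a) An offspring is accepted exactly when its pair $(\Phi,\Psi)$ is lexicographically at most that of its parent.*

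*(b) An addition never lowers the fitness, and the fitness depends on a count $x_V$ only through $\min\{x_V,2r\}$.*

*(c) At least $\Phi/(2r)$ cells admit an addition that lowers $\Phi$. If $\Phi=0$, at least $\Psi/(3r)$ cells admit an addition that lowers $\Psi$.*

*Proof.* Part (a) follows from $\Psi\le2rM$ and $\mathrm{Ar_{tri}}/\mathrm{Ar_{seg}}=\Theta(M^2)$.

For (b), an addition never raises $d$ or $d'$. It raises $\epsilon$ only if it adds a B-block when $y<2r$, and then $\Phi$ falls. The second claim is read off the formulas.

For (c), add a C-block if $d>0$, and an A-block if $d'>0$. If $d=0$, then $\epsilon=(r-x_C)^+$, and a C-block lowers this when it is positive. ∎

### 3.2 Search Space Partition

Two sets of cells govern the runtime. The *tube* is $\mathcal T=\{x:y(x)\le2r\}$. A cell has nonzero gain only if it lies in the tube before or after the mutation. A cell is *exposed* if it is the last cell or if $\min\{x_A,x_B\}\le2r+L^2$. The next lemma shows that the number of exposed cells is the effective size of the problem.

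**Lemma 3.2.** *Let $2\le m\le n$. From any architecture with at most $m$ exposed cells, the rate $1/m$ finds an optimum within $\lceil mL^{3/2}\rceil$ generations w.o.p. In particular, the rate $1/n$ has expected runtime $O(nL^{3/2})$ from every architecture.*

*Proof.* The number $Z$ of operations proposed for one cell in this period satisfies $\mathbb E e^Z\le\exp(O(L^{3/2}))$. So w.o.p. no cell receives more than $L^2$ operations. The unexposed cells then have $d=d'=0$ in every offspring. We may therefore analyze the run in which their contributions are set to zero.

In that run, Lemma 3.1(c) shows that a generation lowers $\Phi$ with probability at least

$$\frac{\Phi}{2r}\cdot\frac1{25m}\Big(1-\frac1m\Big)^{m-1}=\Omega(\Phi/m).$$

Since $\Phi$ never rises, its expectation shrinks by a factor $1-\Omega(1/m)$ per generation. Hence $\Phi=0$ w.o.p. after half of the period. The same argument applies to $\Psi$ in the second half. For the last claim, take $m=n$ and repeat the period. ∎

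### 3.3 A Cell Without Selection

Let $Q$ be the transition matrix of one operation, and let $Y_k$ be an initial cell after $k$ operations. The expected gain of the next operation is

$$D_k=\mathbb E\,d(Y_k)-\mathbb E\,d(Y_{k+1}).$$

The following lemmas are proved in **Appendix A**.

**Lemma 3.3.** *Uniformly in $k\ge0$ and $\ell\ge1$:*

*(a) $\sup_xQ^k(x,\mathcal T)=O\big(\sqrt{\ln(k+2)}/(k+1)\big)$;*

*(b) $P(Y_k\in\mathcal T)=\Theta(1/(k+1))$;*

*(c) $P(d'(Y_k)>0)=\Omega(1/\sqrt{k+1})$;*

*(d) $P(\min\{(Y_k)_A,(Y_k)_B\}\le\ell)=O(\ell/\sqrt{k+1})$.*

**Lemma 3.4.** *For every $s\geq 0$ there is an $r_0(s)>s$, with $r_0(0)=2$, such that the following holds for $r\ge r_0(s)$. We have $D_0\ge0$, and there is a $c>0$ with $D_k\ge c/k^2$ for all $k\ge1$.*

## 4. Runtime Analysis

### 4.1 Small Initial Architectures

Theorems 4.1 and 4.2 determine the best expected runtime up to logarithmic factors whenever $r\ge r_0(s)$. For the empty start, this includes every $r\geq 2$. Both theorems hold for local and for global inner mutation.

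**Theorem 4.1 (Upper bound).** *Let $r\ge r_0(s)$, $\tau=\lfloor n^{1/3}/L\rfloor$ and $m=\lceil n^{5/6}L^3\rceil$. Use the rate $1$ for $\tau$ generations, then the rate $1/m$ for $\lceil mL^{3/2}\rceil$ generations, and the rate $1/n$ afterwards. Then $\mathbb E[T]=O(M^{5/6}\ln^{9/2}M)$.*

**Theorem 4.2 (Lower bound).** *For all fixed $r\ge2$ and $s\ge0$ and every policy, $T> n^{5/6}/L^4$ with probability $1-o(1)$. Hence $\mathbb E[T]=\Omega(M^{5/6}/\ln^4M)$.*

We first explain the exponent. After $t$ generations at rate 1, about $n/t$ cells lie in the tube. The total gain of the next generation has mean about $n/t^2$ and standard deviation about $\sqrt{n/t}$. So the offspring keep improving until $t\approx n^{1/3}$. By then, only about $n/\sqrt t=n^{5/6}$ cells are exposed.

*Proof of Theorem 4.1.* We divide the run into two phases.

**Phase 1.** Consider the *free process*, which uses rate 1 and accepts every offspring. Its cells are independent. After $t$ generations, each is distributed as $Y_{N_t}$, where $N_t$ is independent of $Y$ and is equal to $t$ (local) or distributed as $\mathrm{Pois}(t)$ (global).

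Let $1\le t<\tau$. The gain of a cell in generation $t+1$ has absolute value at most $2r$. By Lemma 3.4, its mean is at least

$$P(K\ge1)\,\mathbb E D_{N_t}=\Omega(t^{-2}),$$

because $P(1\le N_t\le2t)\ge1-e^{-1}-\frac12$. By Lemma 3.3(b) and $\mathbb E[1/(N_t+1)]\le1/t$, its second moment is $O(1/t)$. By Bernstein's inequality, the total gain is nonpositive with probability at most

$$\exp(-\Omega(n/t^3))\le\exp(-\Omega(L^3)).$$

For $\tau/2\le t\le\tau$, Lemma 3.3(d) bounds the expected number of exposed cells by $O(nL^2/\sqrt\tau)=o(m)$. With a Chernoff bound, the following event $\mathcal E$ therefore holds w.o.p.: generations $2,\dots,\tau$ all lower $\Phi$, and at most $m$ cells are exposed at every time in $[\tau/2,\tau]$.

It remains to treat the first generation, whose mean gain per cell is $\sum_kP(K>k)D_k$.

- Suppose that $s=0$ or that the inner mutation is global. This mean is then a positive constant, so the first offspring is accepted w.o.p. The algorithm thus coincides with the free process for $\tau$ generations w.o.p.
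- Suppose that $s\ge1$ and the inner mutation is local. All initial counts lie in $[1..r-1]$, so the gains are independent and uniform on $\{-1,0,1\}$, whatever the initial architecture. Each attempt is accepted with probability at least $1/3$, and w.o.p. one is accepted within $\tau/2$ generations. Given the initial architecture, the first accepted offspring is a free offspring conditioned on an event of probability at least $1/3$. This multiplies the failure probability of $\mathcal E$ by at most 3. On $\mathcal E$, all later offspring of this phase are accepted.

In both cases, Phase 1 ends w.o.p. with at most $m$ exposed cells.

**Phase 2.** By Lemma 3.2, an optimum is then found w.o.p. within $\lceil mL^{3/2}\rceil$ generations. If either phase fails, the rate $1/n$ finishes in expected time $O(nL^{3/2})$. Hence

$$\mathbb E[T]\le\tau+\lceil mL^{3/2}\rceil+o(1)=O(n^{5/6}L^{9/2}).\qquad∎$$

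The proof of Theorem 4.2 measures time by the sum of the rates of the accepted generations. If this sum stays below about $n^{1/3}$, unselected mutation leaves about $n^{5/6}$ defective cells. A counting argument shows that a shorter run makes too few decisions to avoid them all. If the sum grows larger, the accepted generations must apply almost $n$ mutations inside the tube after $\Phi$ has fallen below $n^{2/3}$. Elitist selection turns their fluctuations into progress, and this progress would exceed what is left of $\Phi$. The complete proof is in **Appendix B.1**.

### 4.2 Arbitrary Initial Size

The next theorems concern local inner mutation. The first shows that rate control beats the order $M\ln M$ for every fixed initial size. The second shows that Theorem 4.1 needs some condition on $s$. In particular, the empty start is polynomially faster than the fitter start $s=r$, which Lv et al. (2025) use for their lower bounds.

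**Theorem 4.3 (Upper bound).** *For all fixed $r\ge2$ and $s\ge0$, some policy with local inner mutation has $\mathbb E[T]=O(M\sqrt{\ln M})$.*

**Theorem 4.4 (Lower bound).** *If $s=r$, every policy with local inner mutation has $\mathbb E[T]=\Omega(M)$.*

For Theorem 4.3, we choose the rate from the current architecture so that it grows by $\Omega(1)$ blocks per generation in expectation. A second-moment argument then limits the expected size of each cell to $O(\sqrt L)$. For Theorem 4.4, the initial mean gain is negative, so large mutations are rarely accepted. The proofs are in **Appendices B.2 and B.3**.

### 4.3 Non-elitist Selection

Finally, we let the policy also replace Step 4 by an arbitrary acceptance rule.

**Theorem 4.5.** *Fix $r\ge2$, $s\ge0$ and either inner mutation. The best expected runtime over all policies and acceptance rules is $\Omega(M^{2/3}/\ln M)$ and $O(M^{2/3}\ln^{9/2}M)$.*

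For $r\ge r_0(s)$, elitism therefore costs a factor $M^{1/6+o(1)}$. The proof is in **Appendix B.4**.

## 5. Conclusion

On MCC, one-bit and bit-wise mutation perform alike at the standard rate, but they separate polynomially once the rate is controlled. From small initial architectures, the optimal runtime is $M^{5/6+o(1)}$. The speed-up is paid for with redundancy, since the schedule builds about $M^{1/6}$ blocks per cell. The results are asymptotic, and we make no claim about small $M$.

Three questions remain: 1) the smallest valid $r_0(s)$ for $s\geq1$, which our proof does not compute; 2) the factor $\sqrt{\ln M}$ between Theorems 4.3 and 4.4 when $s=r$; and 3) the optimal runtime when $r$ grows with $M$.

## Appendix A. The Random Walk of a Cell

The chain $Q$ is a critically loaded Jackson network with three queues. The diffusion limit of such networks is classical (Reiman, 1984), as is the monotone coupling used below. We need an estimate for differences in time, so we derive it directly.

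### A.1 Basic Properties

The matrix $Q$ is symmetric. We use two published results on symmetric Markov kernels.

- If $\sum_{x\in S,x'\notin S}Q(x,x')=\Omega(|S|^{2/3})$ for all finite $S$, then $\sup_{x,x'} Q^k(x,x')=O(k^{-3/2})$ (Varopoulos, 1985; Woess, 2000, Section 14).
- $Q^k(x,x')\le2\exp(-\mathrm{dist}(x,x')^2/(2k))$ for $k\geq 1$, where dist is the graph distance (Carne, 1985).

By the Loomis–Whitney inequality, a finite $S\subset\mathbb N_0^3$ meets at least $|S|^{2/3}$ lines in some coordinate direction. On each of these lines, an addition leaves $S$. Hence

$$Q^k(x,x')=O((k+1)^{-3/2}),\qquad Q^k(x,x')\le2e^{-\|x-x'\|_\infty^2/(2k)}.\tag{1}$$

**Spectrum.** We have $\langle f,(I+Q)f\rangle=\frac12\sum_{x,x'} Q(x,x')(f(x)+f(x'))^2$. The triangles $\{x,x+e_A,x+e_B\}$ are edge-disjoint. Since $2f(x)$ is a signed sum of the three edge sums, each triangle contributes at least $\frac1{18}\cdot\frac43f(x)^2$. So the $\ell^2$-spectrum of $Q$ lies in $[-25/27,1]$.

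**Coupling.** If $x\le x'$ coordinatewise, applying the same operation to both preserves this order.

**A quadratic identity.** Let $q(x)=2(x_A^2+x_B^2+x_C^2)+(x_A+x_B+x_C)^2$. The twelve operation vectors $\xi$ have mean zero. If $x_V=0$, the three operations that remove a $V$-block are void. Their weighted contribution to $\nabla q(x)\cdot\xi$ is $-2|x|/9+4|x|/18=0$. Thus for every $x$,

$$\sum_{x'}Q(x,x')\,\nabla q(x)\cdot(x'-x)=0.\tag{2}$$

Let $z(x)$ be the number of zero counts of $x$. Since $q(\pm e_V)=3$ and $q(e_W-e_V)=4$, equation (2) shows that the drift of $q$ is $\frac{10}3-\frac79z(x)$. The drift of $|x|$ is $z(x)/9$. Therefore

$$h(x)=q(x)+7|x|\quad\text{satisfies}\quad Qh=h+\tfrac{10}{3}.\tag{3}$$

### A.2 A Local Limit Estimate

Let $u_k$ be the distribution of $Y_k$. Put $g_t(x)=\gamma t^{-3/2}\exp(-9q(x)/(20t))$, where $\gamma$ makes $g_t$ a probability density on $\mathbb R_+^3$. Write $\dot g_t=\partial_tg_t$. All norms are taken on $\mathbb N_0^3$.

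**Lemma A.1.** *With constants depending only on $s$,*

$$\|u_k-g_k\|_\infty=O(k^{-13/8}),\qquad\|u_{k+1}-u_k-\dot g_k\|_\infty=O(k^{-41/16}).$$

*Proof.* **Step 1: the error of one step.** Where no count is zero, the step distribution is symmetric, with covariance $\Sigma=(5I-\mathbf 1\mathbf 1^\top)/9$. We have $x^\top\Sigma^{-1}x=\frac9{10}q(x)$, so $\dot g_t=\frac12\operatorname{tr}(\Sigma\nabla^2g_t)$.

Let $\rho_k=g_{k+1}-Qg_k$. At these points, Taylor expansion gives $\rho_k(x)=O(k^{-7/2}e^{-c|x|^2/k})$ for an absolute $c>0$. Where a count is zero, the first-order term still vanishes by (2), so $\rho_k(x)=O(k^{-5/2}e^{-c|x|^2/k})$. Summing these bounds, and telescoping, gives

$$\|\rho_k\|_1=O(k^{-3/2}),\qquad\|\rho_k\|_\infty=O(k^{-5/2}),\qquad g_k-Q^{k-m}g_m=\sum_{i=m}^{k-1}Q^{k-1-i}\rho_i.\tag{4}$$

**Step 2: loss of memory.** Couple walks $Z'\ge Z$ started at $x$ and at $0$. By (3), $\mathbb E[h(Z'_k)-h(Z_k)]=h(x)\le10|x|^2$. The difference inside the expectation is at least $|Z_k'|$ unless the walks agree. So, by (1),

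$$P(Z_k'\ne Z_k)\le10|x|^2k^{-3/8}+P(|Z'_k|<k^{3/8})=O\big((1+|x|^2)k^{-3/8}\big).$$

Take $m=\lceil k^{1/4}\rceil$. Both $u_m$ and $g_m$ have total mass $1+O(m^{-1/2})$ and second moment $O(m)$, by (3) and by Riemann sums respectively. Their images under $Q^{k-m}$ are therefore within $O(m^{-1/2}+mk^{-3/8})$ of $Q^{k-m}(0,\cdot)$ in $\ell^1$. The sum in (4) has $\ell^1$-norm $O(m^{-1/2})$. Hence $\|u_k-g_k\|_1=O(k^{-1/8})$.

**Step 3: the supremum norm.** Now take $m=\lfloor k/2\rfloor$. By (1) and (4),

$$\|u_k-g_k\|_\infty\le O(k^{-3/2})\|u_m-g_m\|_1+\sum_{i\ge1}O\big(\min\{k^{-5/2},(ik)^{-3/2}\}\big)=O(k^{-13/8}+k^{-11/6}).$$

**Step 4: differences in time.** With $m=\lfloor k/3\rfloor$, write

$$(I-Q)^2Q^k=Q^m\big[(I-Q)^2Q^{k-2m}\big]Q^m.$$

By (1), $Q^m$ has norm $O(k^{-3/4})$ from $\ell^1$ to $\ell^2$ and from $\ell^2$ to $\ell^\infty$. By the spectral bound, the middle factor has norm $O(k^{-2})$ on $\ell^2$. Thus $\|u_{k+2}-2u_{k+1}+u_k\|_\infty=O(k^{-7/2})$. The same bound holds for $\partial_t^2g_t$ at $t=k$. For $1\le i\le k$, it follows that

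$$u_{k+1}-u_k=\frac{u_{k+i}-u_k}{i}+O(ik^{-7/2})=\dot g_k+O\big(ik^{-7/2}+k^{-13/8}/i\big).$$

Choose $i=\lceil k^{15/16}\rceil$. ∎

By (1), cells with $|x|>\sqrt k\ln k$ contribute $k^{-\omega(1)}$ to the mass and the first moment of $u_k$ and $u_{k+1}$. The same is true of $g_k$ and $|\dot g_k|$. We discard these cells whenever we sum the estimates of Lemma A.1.

### A.3 Proof of Lemma 3.3

The tube contains $O(1)$ cells for each value of $x_A$. For (a), apply the first bound of (1) within distance $3\sqrt{k\ln(k+2)}$ of the starting point, and the second bound beyond it.

For large $k$, parts (b) to (d) follow by summing the first estimate of Lemma A.1 over the tube, over $\{x_A\le1\}$, and over the two slabs of width $\ell$. Here we use that $x_A\le1$ implies $d'(x)>0$. The main terms are $\Theta(1/k)$, $\Theta(1/\sqrt k)$ and $O(\ell/\sqrt k)$. The errors are at most $O(k^{-1/8}\ln^2k)$ times these bounds.

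For bounded $k$, the probabilities in (b) and (c) are positive. Indeed, with positive probability all initial counts are at most 1 and only A-blocks, respectively only C-blocks, are added. ∎

### A.4 Proof of Lemma 3.4

We first find a $k_0\geq1$, depending on $s$ but **not on $r$**, such that $D_k=\Omega(k^{-2})$ for $k\ge k_0$. All error terms in the two cases below are uniform in $r$.

Let $G(b,b')=\int_0^\infty\dot g_1(a,b,b')\,da$. Since $\int_0^\infty g_t(a,0,0)\,da$ is a positive multiple of $1/t$, we have $G(0,0)<0$. Fix absolute constants $\delta,c_0>0$ with $G(b,b')\le-c_0$ whenever $b,b'\geq 0$ and $b+b'\le\delta$.

**Case $2r\le\delta\sqrt k$.** For $x_B+x_C\le2r$, Lemma A.1 and a Riemann sum give

$$\sum_{x_A}(u_{k+1}-u_k)(x)=k^{-2}\Big(G\big(x_B/\sqrt k,\,x_C/\sqrt k\big)+o(1)\Big).$$

The summed error from Lemma A.1 is $O(k^{-33/16}\ln k)=o(k^{-2})$. Multiplying by $-d(x)$ and summing over $(x_B,x_C)$ gives $D_k\ge c_0/(2k^2)$ for large $k$.

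**Case $2r>\delta\sqrt k$.** Put $\mu=2r/\sqrt k$. Since $d=2r-\min\{y,2r\}$,

$$D_k=\sum_x\min\{y(x),2r\}(u_{k+1}-u_k)(x)=k^{-1/2}\Big(\int_{\mathbb R_+^3}\min\{y,\mu\}\,\dot g_1+o(1)\Big).$$

Here the summed error is $O((\sqrt k\ln k)^4k^{-41/16})=o(k^{-1/2})$. The Riemann sums converge uniformly in $\mu$, because $\min\{y,\mu\}$ is at most $y$ and is 1-Lipschitz in $y$. Let $Z$ be the value of $y$ under the density $g_1$. By scaling, the integral equals

$$\frac{d}{dt}\,\mathbb E\min\{\sqrt tZ,\mu\}\Big|_{t=1}=\tfrac12\mathbb E[Z\mathbf 1_{Z<\mu}]\ge\tfrac12\mathbb E[Z\mathbf 1_{Z<\delta}]>0.$$

This establishes $k_0$, and it remains to treat $k<k_0$.

For $s\ge1$, set $r_0(s)=s+k_0$. Then $y(Y_k)<2r$ for all $k\le k_0$. By symmetry of the three types, $\mathbb E\,y(Y_k)=\frac23\mathbb E|Y_k|$. So $D_k=\frac2{27}\mathbb E\,z(Y_k)$ for $k<k_0$. This is zero for $k=0$ and positive for $k\ge1$.

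For $s=0$, couple $Y$ with a walk $Y'\ge Y$ started from the distribution $Q(0,\cdot)$. Then $D_k=\mathbb E[d(Y_k)-d(Y_k')]$, and the difference is nonnegative. It equals 1 if $Y_0'=e_B$ and all $k$ operations add A-blocks. So $D_k>0$ for all $k\geq0$ and all $r\ge2$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 4.2

Put $H=\lfloor n^{5/6}/L^4\rfloor$ and $\theta^*=n^{1/3}L^4$. We let the run continue after an optimum is found.

For each generation and cell, draw independently a uniform number in $[0,1]$ and a list of $K$ operations. The cell is selected if its number is less than the rate.

A *script* is a sequence $\pi\in\{0,n^{-3},2n^{-3},\dots,1\}^H$. Let $X^\pi_t$ be the process that uses this same randomness and initial architecture, has rates $\pi_t$, and accepts every offspring. Its *clock* is $\theta_t=\pi_1+\dots+\pi_t$. Let $U_t$ be the number of its cells in the tube at time $t$.

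The first lemma controls all scripts at once. It is in the spirit of the counting bounds for comparison-based algorithms of Teytaud and Gelly (2006).

**Lemma B.1.** *There is a $c_1>0$ such that, with probability $1-o(1)$, every script satisfies the following.*

*(a) $X_t^\pi$ is not optimal for any $t\le H$ with $\theta_t\le2\theta^*$.*

*(b) $\sum_{t\le H}\pi_tU_{t-1}\le2nL^2$.*

*(c) If $\theta_H>2\theta^*$ and $\sigma=\min\{t:\theta_t\ge\theta^*\}$, then $\sum_{\sigma<t\le H}\pi_tU_{t-1}\ge c_1n$.*

*Proof.* Fix a script. Its cells are independent. At time $t$, each is distributed as $Y_{N_t}$, where $N_t$ is independent of $Y$ and has mean $\theta_t$.

(a) Lemma 3.3(c) and Jensen's inequality give

$$P(X_t^\pi\text{ is optimal})\le\exp\big(-\Omega(n/\sqrt{\theta_t+1})\big).\tag{5}$$

So (a) fails with probability at most $\exp(-\Omega(n^{5/6}/L^2))$.

(b) For one cell, with states $x_t$, let $W=\sum_t\pi_t\mathbf 1\{x_{t-1}\in\mathcal T\}$. The cell receives an operation in generation $t$ with probability at least $\pi_t/2$. Given any time and state, the expected remainder of $W$ is thus at most twice the expected number of later operations applied inside the tube.

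The number of all later operations has mean at most $n$. By Markov's inequality and Lemma 3.3(a), the expected remainder is therefore at most

$$2\sum_{k\ge0}\min\Big\{1,\frac n{k+1}\Big\}\sup_xQ^k(x,\mathcal T)=O(L^{3/2})\le L^2 .$$

We now use the moment argument of Kac and Khasminskii. Expanding $W^i$ over ordered times and conditioning successively gives $\mathbb EW^i\le i!\,L^{2i}$. Hence $\mathbb Ee^{W/(2L^2)}\le2$, and (b) fails with probability at most $(2/e)^n$.

(c) Let $W'$ be the part of $W$ with $t>\sigma$ and $\theta_{t-1}\le2\theta^*$. The rates in this part sum to at least $\theta^*-1$. By Lemma 3.3(b) and Jensen's inequality, each indicator in it has mean $\Omega(1/\theta^*)$. So $\mathbb EW'\ge2c_1$ for a constant $c_1>0$, while $\mathbb EW'^2\le2L^4$.

For $\lambda=c_1/(2L^4)$, we obtain $\mathbb Ee^{-\lambda W'}\le\exp(-2c_1\lambda+\lambda^2L^4)$. Thus (c) fails with probability at most $\exp(-c_1^2n/(4L^4))$.

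There are at most $e^{4HL}=\exp(O(n^{5/6}/L^3))$ scripts, so a union bound completes the proof. ∎

The second lemma says that a noisy total gain tends to be large when it is nonnegative, even if that event is unlikely. Its first step is the exchangeable-pair identity of Röllin and Ross (2015, proof of Theorem 3.6).

**Lemma B.2.** *Let $S$ be the sum of independent integer variables $\xi_1,\dots,\xi_n$ with mass functions $f_j$. Put $v=\sum_j\sum_if_j(i)f_j(i+1)$. If $v\ge16L^2$ and $n$ is large, then*

$$\mathbb E S^+\ge\frac{\sqrt v}{16L}P(S\ge0)-n^{-2}.$$

*Proof.* Let $R_\pm=\sum_jf_j(\xi_j\pm1)$. Then

$$\mathbb E[R_+\mathbf 1_{S\ge k}]=\sum_{j,i}f_j(i)f_j(i+1)P(S-\xi_j\ge k-i)=\mathbb E[R_-\mathbf 1_{S\ge k+1}].$$

Each $R_\pm$ has mean $v$ and is a sum of independent variables in $[0,1]$. Put $\delta=L/\sqrt v\le1/4$ and $\eta=e^{-L^2/3}$. By Chernoff bounds, each of the events $R_+<(1-\delta)v$ and $R_->(1+\delta)v$ has probability at most $\eta$. Hence

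$$(1-\delta)v\,(P(S\ge k)-\eta)\le(1+\delta)v\,P(S\ge k+1)+n\eta.$$

It follows that $P(S\ge k+1)\ge(1-2\delta)P(S\ge k)-2n\eta$. Iterate this $w=\lfloor1/(4\delta)\rfloor$ times to get

$$P(S\ge w)\ge\tfrac12P(S\ge0)-2nw\eta.$$

The claim follows from $\mathbb ES^+\ge wP(S\ge w)$ and $\sqrt v/(8L)\le w\le\sqrt n$. ∎

*Proof of Theorem 4.2.* Define a random script from the run. If offspring $t$ is accepted, let $\pi_t$ be $p_t$ rounded down to a multiple of $n^{-3}$. Otherwise let $\pi_t=0$.

The rate $p_t$ is chosen before generation $t$. So rounding changes the selection of some cell with probability at most $Hn\cdot n^{-3}=o(1)$. Thus, with probability $1-o(1)$, the run equals $X^\pi$ up to time $H$ and satisfies Lemma B.1.

From now on, $\Phi_t$ and $U_t$ refer to the run. Put

$$\beta_t=p_tU_{t-1},\qquad\Phi^*=4rn^{2/3}/L^2,\qquad\sigma^*=\min\{t:\Phi_t\le\Phi^*\}.$$

Let $\Gamma$ be the sum of $\sqrt{\beta_t}$ over the accepted generations with $\sigma^*<t\le H$ and $\beta_t\ge L^3$.

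**Step 1: $\Gamma$ is small.** Condition on the history and on $p_t$, and let $\xi_j$ be the gain of cell $j$. Under both inner mutations, $f_j(0)\ge1/3$. A cell in the tube has $f_j(1)+f_j(-1)\ge p_t/25$: use an addition if $y<2r$, and a deletion if $y=2r$. Hence $v\ge\beta_t/75$.

By Lemma 3.1(a), $\Phi_{t-1}-\Phi_t=S^+$, and acceptance implies $S\ge0$. When $\beta_t\ge L^3$, Lemma B.2 therefore gives, conditionally,

$$\sqrt{\beta_t}\,P(\text{acceptance})\le O(L)\big(\mathbb E[\Phi_{t-1}-\Phi_t]+n^{-2}\big).$$

The total decrease of $\Phi$ after the stopping time $\sigma^*$ is at most $\Phi^*$. So $\mathbb E\Gamma=O(L\Phi^*)=O(n^{2/3}/L)$, and $\Gamma\le n^{2/3}$ with probability $1-o(1)$.

**Step 2: large mutations are rejected.** Suppose that $t>\sigma^*$ and $\beta_t>100\Phi^*$. At most $\Phi^*$ cells have $y<2r$. Each other cell in the tube acquires $d\ge1$ independently with probability at least $p_t/25$. The expected number that do so exceeds $3\Phi^*$, so w.o.p. the offspring has $\Phi>\Phi^*$ and is rejected. Thus w.o.p. every accepted generation in $(\sigma^*,H]$ has $\beta_t\le100\Phi^*$.

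**Step 3: a fast run makes $\Gamma$ large.** Assume that all these events hold and that $T\le H$. By Lemma B.1(a), $\theta_H>2\theta^*$. Since $\Phi_t$ is nonincreasing and at most $2rU_t$, part (b) gives

$$\theta^*\Phi_\sigma\le\sum_{t\le\sigma}\pi_t\Phi_{t-1}\le4rnL^2=\theta^*\Phi^*.$$

Hence $\sigma^*\le\sigma$. By part (c), the values $\beta_t$ of the accepted generations in $(\sigma^*,H]$ sum to at least $c_1n$. Those below $L^3$ contribute at most $HL^3=o(n)$. By Step 2,

$$\Gamma\ge\frac{c_1n-o(n)}{\sqrt{100\Phi^*}}=\Omega(n^{2/3}L).$$

This contradicts Step 1. So $T>H$ with probability $1-o(1)$. ∎

### B.2 Proof of Theorem 4.3

Call a cell *tight* if some deletion in it is void or lowers the fitness. A cell that is not tight contributes nothing to $\Phi$ or $\Psi$. Indeed, deleting a B-, A- or C-block would otherwise lower the fitness, in the cases $d>0$, $d'>0$ and (for the last cell) $\epsilon>0$ respectively. A modification is a deletion followed by an addition. So by Lemma 3.1(b), every operation on such a cell is neutral.

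Before time $T$, the number $R$ of tight cells is at least 1. The policy uses $p_t=1/(R+1)$. Given that one tight cell is selected, no other tight cell is selected with probability at least $1/e$.

**The sum of the rates.** Let $\mathcal H_i$ be the $i$-th harmonic number. Consider the potential that equals $\mathcal H_\Phi+\mathcal H_{2rM}$ if $\Phi>0$, and $\mathcal H_\Psi$ otherwise. It is $O(L)$ and never rises. By Lemma 3.1(c), it falls by $\Omega(p_t)$ in expectation in each generation $t\le T$. Hence

$$\mathbb E\sum_{t\le T}p_t=O(L).\tag{6}$$

**Growth of the architecture.** Fix a cell, a type $V$ and the mutations of all other cells. If deleting a $V$-block is accepted, then so is adding one, by Lemma 3.1(b). Suppose also that $V$ makes the cell tight and that no other tight cell is selected. Then the addition is accepted, while the deletion is void or rejected.

Modifications preserve the number of blocks. So in each generation $t\leq T$, the total number of blocks has drift at least $Rp_t/(9e)\ge1/(18e)$.

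**Size of a cell.** For an operation vector $\xi$, put $\ell_V(\xi)=2\xi_V+\xi_A+\xi_B+\xi_C$. Then

$$q(x+\xi)-q(x)=2\sum_Vx_V\ell_V(\xi)+q(\xi).$$

The terms with $x_V\le2r$ are $O(1)$. If $x_V>2r$, pair the operations as

$$(e_V,\,-e_V),\qquad(e_W,\;e_W-e_V),\qquad(-e_W,\;e_V-e_W)\qquad(W\ne V).$$

By Lemma 3.1(b), paired operations are either both void or have the same effect on the fitness. In the latter case they have the same acceptance probability. Their probability-weighted values of $\ell_V$ cancel, and the two unpaired operations have $\ell_V=0$.

So for each cell, $q$ has drift at most $O(p_t)$, even with selection. By (6), each cell has $\mathbb E\,q=O(L)$ at time $\min\{T,t\}$, and hence $\mathbb E|x|=O(\sqrt L)$. Comparing this with the growth of the architecture gives

$$\frac{\mathbb E\min\{T,t\}}{18e}=O(n\sqrt L).$$

Letting $t\to\infty$ proves the theorem. ∎

### B.3 Proof of Theorem 4.4

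W.o.p. at least $n/(2r^2)$ initial cells have $y=2r$, and at least $n/2$ have $y<2r$. All initial counts are positive. So one operation has mean gain $-1/3$ on a cell of the first kind and $0$ on a cell of the second kind.

Call a cell *touched* once it has been selected in an accepted generation. While at most $n/(16r^2)$ cells are touched, the architecture is not optimal. Moreover, if $\xi_j$ is the gain of one operation on cell $j$, then

$$\frac1n\sum_j\mathbb E\xi_j\le-\frac13\Big(\frac1{2r^2}-\frac1{16r^2}\Big)+\frac1{16r^2}=-\frac1{12r^2}.$$

Put $\lambda=1/(24r^2)$. Since $|\xi_j|\le1$, the average of $\mathbb Ee^{\lambda\xi_j}$ is at most $1-2\lambda^2+\lambda^2=1-\lambda^2$. Let $Z$ be the number of selected cells and $S$ the total gain. For every rate $p$,

$$\lambda^2\,\mathbb E[Z\mathbf 1_{S\ge0}]\le\mathbb Ee^{\lambda^2Z+\lambda S}\le\exp\big(pn\,[e^{\lambda^2}(1-\lambda^2)-1]\big)\le1.$$

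Thus a generation touches at most $\lambda^{-2}$ new cells in expectation. By optional stopping, touching more than $n/(16r^2)$ cells takes $\Omega(n)$ expected generations. ∎

### B.4 Proof of Theorem 4.5

For the upper bound, use rate 1 and accept every offspring for $\lceil n^{2/3}\rceil$ generations. By Lemma 3.3(d) and a Chernoff bound, w.o.p. at most $m=\lceil n^{2/3}L^3\rceil$ cells are then exposed. Now restore elitist selection and apply Lemma 3.2, falling back on the rate $1/n$ after its period. The expected runtime is $O(n^{2/3}L^{9/2})$.

For the lower bound, we may assume that an optimal offspring is always accepted. The reduction to scripts in Appendix B.1 does not use elitism. Apply it with $H=\lfloor n^{2/3}/L\rfloor$. There are $\exp(O(n^{2/3}))$ scripts, and every clock satisfies $\theta_t\le H$. By (5), each script reaches an optimum with probability at most $(H+1)\exp(-\Omega(n^{2/3}\sqrt L))$. A union bound gives $T>H$ with probability $1-o(1)$. ∎
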